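# A short pathwise proof of rate-based dynamics in duplicate-free spiking networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why does a neuron driven by Poisson spikes stay close to the trajectory predicted from firing rates? Schmutz, Brea and Gerstner bounded the time-averaged gap by the $\ell^2$ norm of the neuron's incoming weights, using ergodicity, conditioning on the input, and Itô's isometry. We obtain the same bound, with the same constant, without these three tools. The proof consists of the chain rule for a smoothed absolute value of the gap and an elementary strong law.

---

A Spiking Neural Network (SNN) communicates through random pulses, whereas the corresponding rate network communicates through the intensities of these pulses. The two are classically known to agree when many neurons share almost the same input [2–4], or when each neuron fires very fast [5]. Schmutz, Brea and Gerstner [1] showed that neither condition is necessary: in a feedforward network, it is enough that the incoming weights have a small $\ell^2$ norm. This letter gives a simpler proof of their theorem.

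The model of [1] has two layers. Fix $\tau,\sigma>0$, an $N\times p$ matrix $\boldsymbol\xi$ with rows $\boldsymbol\xi_j$, a weight matrix $\mathbf J$ with rows $\mathbf J_i$, and a Borel transfer function $0\le\phi\le\phi_{\max}<\infty$. The first layer, $j\le N/2$, is common to both networks and is driven by independent Brownian motions $B_\mu$:

$$\tau\,dh_j=-h_j\,dt+\frac{\sigma}{\sqrt p}\sum_{\mu=1}^p\xi_{j\mu}\,dB_\mu. \tag{1}$$

Neuron $j$ fires at rate $\lambda_j(t)=\phi(h_j(t))$, and $Z_j(t)$ counts its spikes. In the second layer, $i>N/2$, the spike-driven potential $h_i$ and the rate-driven potential $x_i$ obey

$$\tau\,dh_i=-h_i\,dt+\sum_{j\le N/2}J_{ij}\,dZ_j,\qquad \tau\,dx_i=-x_i\,dt+\sum_{j\le N/2}J_{ij}\lambda_j\,dt. \tag{2}$$

The initial values are arbitrary constants. For time averages we write

$$\langle f\rangle:=\limsup_{T\to\infty}\frac1T\int_0^Tf(t)\,dt.$$

**Main Theorem** (Theorem 4 of [1]). *For every $N>1$, every $\boldsymbol\xi$ and $\mathbf J$, and every $i$ in the second layer, almost surely,*

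$$\langle|h_i-x_i|\rangle\le\sqrt{\frac{\phi_{\max}}{2\tau}}\;\|\mathbf J_i\|_2. \tag{3}$$

*The upper limit on the left is a limit if $\phi$ is continuous at $0$ or if no row of $\boldsymbol\xi$ vanishes.*

Both alternatives in the last sentence hold in the model of [1], the second almost surely. When both fail, the limit need not exist.

The proof in [1], the only one we know of, first invokes ergodicity to replace the time average by an expectation. It then passes to the second moment, conditions on the whole input, solves (2), cancels cross terms by conditional independence, and applies Itô's isometry for compensated jump processes.

We instead follow a single trajectory. Let $V$ be the absolute value with its corner rounded at scale $r$. The leak lowers $\tau V(h_i-x_i)$ at rate at least $|h_i-x_i|-r/4$. Spikes and rates cancel on average to first order, so they raise it only through the curvature of $V$, at mean rate at most $\phi_{\max}\|\mathbf J_i\|_2^2/(2\tau r)$. Since $V\ge0$, losses cannot exceed gains in the long run, and the best choice of $r$ gives exactly (3).

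The full proof of (3) is in Sec. III of the Supplemental Material (SM), which can be read on its own. The existence of the limit, asserted without proof in [1], plays no part in it. We prove existence separately in SM Sec. IV.

The theorem is applied in [1] to a disordered network. There $\boldsymbol\xi$ has i.i.d. standard normal entries, $p=\alpha N$, $J_{ii}=0$, and

$$J_{ij}=\frac1{cN}\sum_{\mu=1}^p\xi_{i\mu}\big(\phi(\xi_{j\mu})-a\big)\qquad(i\ne j), \tag{4}$$

where $a$ and $c>0$ are the mean and variance of $\phi(\xi_{11})$. The two conclusions for this network also have short proofs.

*(I) Duplicates are absent.*— With probability tending to one, all pairs of rows of $\boldsymbol\xi$ are nearly orthogonal (SM Sec. I). Their cosines serve in [1] as a heuristic proxy for the correlations between neurons. Like [1], we prove a statement about the cosines.

*(II) The gap is at most of order $\sqrt\alpha$.*— The norm $\|\mathbf J_i\|_2$ tends to $\sqrt{\alpha/c}$ in probability (SM Sec. II). By (3), for every $\varepsilon>0$,

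$$\mathbb P\left(\langle|h_i-x_i|\rangle>\sqrt{\frac{\phi_{\max}}{2\tau c}}\sqrt\alpha+\varepsilon\right)\xrightarrow[N\to\infty]{}0.$$

Because our argument never conditions on the rates, it also applies when spikes feed back on them. This gives the order $\sqrt\alpha$ for the recurrent network on any fixed time window (SM Sec. V). The recurrent scaling over infinite time is a numerical observation in [1], and we do not prove it.

The ingredients are classical. Bounding an average by the drift of a nonnegative function is the Foster–Lyapunov method [6], and $V$ is Huber's function [7]. Comparing sums over spikes with integrals over time is the principle behind Wolff's theorem that Poisson arrivals see time averages [8]. We prove the version we need by Rajchman's argument along the squares [9]. Our contribution is to combine them: Huber's function keeps every integrand bounded, which makes the probability elementary, and it loses nothing in the constant. A recent tracking theorem of Oh and Lee [10] concerns a different model, with deterministic integrate-and-fire neurons in discrete time.

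---

# Supplemental Material

## I. Probability of a duplicate

Let $C_{ij}=\boldsymbol\xi_i\cdot\boldsymbol\xi_j/(|\boldsymbol\xi_i||\boldsymbol\xi_j|)$, where $\boldsymbol\xi$ has i.i.d. standard normal entries. Cai, Fan and Jiang [11] give tail bounds of the following kind, as well as the limiting empirical laws of the angles, which are not needed here.

**Lemma 1.** *For $N,p>1$ and $0<\varepsilon<1$,*

$$\mathbb P\big(\exists\,i\ne j:\ |C_{ij}|\ge\varepsilon\big)\le\binom N2(1-\varepsilon^2)^{(p-1)/2}.$$

*Proof.* By rotation invariance, $C_{12}$ is distributed as one coordinate of a uniform point of $\mathbb S^{p-1}$, so its density is proportional to $(1-z^2)^{(p-3)/2}$. Substitute $1-z^2=(1-\varepsilon^2)(1-s^2)$. Then $z\ge s$, so $dz/ds=(1-\varepsilon^2)s/z\le1-\varepsilon^2$, and

$$\int_\varepsilon^1(1-z^2)^{\frac{p-3}2}dz\le(1-\varepsilon^2)^{\frac{p-1}2}\int_0^1(1-s^2)^{\frac{p-3}2}ds.$$

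A union bound over pairs finishes the proof. ∎

Lemma 2 of [1] has an additional factor $1/\sqrt\pi$, which cannot hold in general (take $N=2$ and $\varepsilon\to0$). This does not affect conclusion (I).

## II. Size of the incoming weights

**Theorem 1** (contains Theorem 3 of [1]). *For the weights (4), $(cN/p)\|\mathbf J_i\|_2^2\to1$ in probability as $N,p\to\infty$.*

*Proof.* Put $u=\boldsymbol\xi_i/|\boldsymbol\xi_i|$ and $Y_j=\sum_\mu u_\mu(\phi(\xi_{j\mu})-a)$. Then

$$\frac{cN}p\|\mathbf J_i\|_2^2=\frac{|\boldsymbol\xi_i|^2}{p}\cdot\frac1{cN}\sum_{j\ne i}Y_j^2.$$

The first factor tends to $1$ by the law of large numbers. Given $u$, the $Y_j$ with $j\neq i$ are i.i.d. Each is a sum of independent centred terms bounded by $|u_\mu|\phi_{\max}$. Its second moment is $c$, and its fourth moment is at most $3\phi_{\max}^4(\sum_\mu u_\mu^2)^2=3\phi_{\max}^4$. The second factor therefore tends to $1$ by Chebyshev's inequality. ∎

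## III. The feedforward bound

As in [1], spikes are generated by unit-intensity Poisson measures $\pi_j$, independent of each other and of the $B_\mu$. The count $Z_j(t)$ is the number of points $(s,z)$ of $\pi_j$ with $0<s\le t$ and $0\le z\le\lambda_j(s)$. We use only two properties of these finitely many spike trains.

**(a)** $Z_j$ has rate $\lambda_j\le\phi_{\max}$. By the definition of a rate [12], this means that $\mathbb E\int_0^TH\,(dZ_j-\lambda_j\,dt)=0$ for every $T$ and every bounded predictable $H$.

**(b)** The spikes of each train are among those of a Poisson process of rate $\phi_{\max}$, and no two trains spike simultaneously.

**Lemma 2.** *Assume (a) and (b), let $w_j$ be constants, and let the adapted process $D$ satisfy*

$$\tau\,dD=-D\,dt+\sum_jw_j\,(dZ_j-\lambda_j\,dt). \tag{5}$$

*Then $\langle|D|\rangle\le\sqrt{\langle v\rangle}$ almost surely, where $v(t)=\frac1{2\tau}\sum_jw_j^2\lambda_j(t)$.*

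*Proof.* **Step 1: a pathwise inequality.** Fix $r>0$. Let $\psi(u)=u/\max(r,|u|)$ and $V(u)=\int_0^u\psi\ge0$. Then $|\psi|\le1$ and

$$V(u+y)-V(u)\le\psi(u)\,y+\frac{y^2}{2r},\qquad u\,\psi(u)\ge|u|-\frac r4. \tag{6}$$

The first inequality holds because $\psi$ is $1/r$-Lipschitz. The second is clear for $|u|\ge r$, and otherwise says $(|u|-r/2)^2\ge0$.

At a spike of train $j$, $D$ jumps by $w_j/\tau$. By (6), $\tau V(D)$ increases by at most

$$H_j(t):=w_j\,\psi(D(t-))+\frac{w_j^2}{2\tau r}.$$

Between spikes, the ordinary chain rule and (6) give, for almost every $t$,

$$\tau\frac d{dt}V(D)=-D\,\psi(D)-\sum_jw_j\psi(D)\lambda_j\le-|D|+\frac r4+\frac vr-\sum_jH_j\lambda_j.$$

Add the two contributions over $[0,T]$ and use $V(D(T))\ge0$:

$$\int_0^T|D|\,dt\le\int_0^T\Big(\frac r4+\frac vr\Big)dt+\tau V(D(0))+M(T), \tag{7}$$

where $M(T):=\sum_j\int_0^TH_j\,(dZ_j-\lambda_j\,dt)$.

**Step 2: $M(T)/T\to0$ almost surely.** Let $U_n$ be the total variation of $M$ on $(n,n+1]$. The $H_j$ are bounded, so (b) gives $\mathbb EU_n^2\le C$ with $C$ independent of $n$. By (a), the increments of $M$ over these intervals are centred given the past, hence orthogonal. With $R_k=\sum_{k^2\le n<(k+1)^2}U_n$, we obtain

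$$\mathbb EM(k^2)^2\le Ck^2,\qquad\mathbb ER_k^2\le C(2k+1)^2.$$

Thus $\sum_kk^{-4}\big(M(k^2)^2+R_k^2\big)$ has finite mean, and its terms tend to $0$ almost surely. The claim follows because $|M(T)|\le|M(k^2)|+R_k$ for $k^2\le T\le(k+1)^2$.

Dividing (7) by $T$ now gives $\langle|D|\rangle\le r/4+\langle v\rangle/r$, almost surely for all rational $r>0$. The infimum of the right side is $\sqrt{\langle v\rangle}$. ∎

*Proof of the bound (3).* By (2), $D=h_i-x_i$ satisfies (5) with $w_j=J_{ij}$, and $v\le\phi_{\max}\|\mathbf J_i\|_2^2/(2\tau)$. ∎

Equation (1) was never used, so (3) holds for any adapted input. Lemma 2 also allows $\phi_{\max}$ to be replaced by the largest mean rate, $\max_j\langle\lambda_j\rangle$.

## IV. Existence of the time average

We now prove the last sentence of the Main Theorem, which is the step that [1] takes for granted. Extend the noise $(dB_\mu,\pi_j)$ to negative times. Its restrictions to the intervals $(n,n+1]$ are i.i.d., so Birkhoff's theorem gives the following. If $F(t)\ge0$ is a fixed integrable function of the noise shifted by $t$, then $T^{-1}\int_0^TF\,dt\to\mathbb EF(0)$ almost surely.

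*Proof of existence.* Let $h_j^*$ be the stationary solution of (1), so that $h_j-h_j^*$ decays like $e^{-t/\tau}$. Let $Z_j^*$ be the spike train generated from $\pi_j$ at rate $\lambda_j^*=\phi(h_j^*)$, and put

$$D^*(t)=\frac1\tau\sum_{j\le N/2}J_{ij}\int_{-\infty}^te^{-(t-s)/\tau}\,(dZ_j^*-\lambda_j^*\,ds).$$

Since $\mathbb E|D^*(0)|\le2\phi_{\max}\sum_j|J_{ij}|$, the time average of $|D^*|$ converges. It suffices to show that $\langle|D-D^*|\rangle=0$ for $D=h_i-x_i$.

The spikes belonging only to $Z_j$, and those belonging only to $Z_j^*$, form two trains with rates $(\lambda_j-\lambda_j^*)^\pm$. Lemma 2 for these trains, with weights $\pm J_{ij}$, gives

$$\langle|D-D^*|\rangle^2\le\frac1{2\tau}\sum_{j\le N/2}J_{ij}^2\,\big\langle|\phi(h_j)-\phi(h_j^*)|\big\rangle.$$

The $j$th term vanishes if $\phi$ is Lipschitz, as is the sigmoid of [1]. It also vanishes if $\boldsymbol\xi_j=0$ and $\phi$ is continuous at $0$, because then $h_j^*=0$.

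For general $\phi$ and $\boldsymbol\xi_j\ne0$, the law $\nu$ of $h_j^*(0)$ is a nondegenerate Gaussian. Choose a bounded Lipschitz $g$ with $\int|\phi-g|\,d\nu<\varepsilon$. Then $\langle|\phi-g|(h_j^*)\rangle<\varepsilon$ almost surely. This property of the scalar Markov process (1) therefore holds from $\nu$-almost every starting point. It holds for $h_j$ too, since $h_j(1)$ has a density. Hence $\langle|\phi(h_j)-\phi(h_j^*)|\rangle\le2\varepsilon$, and $\varepsilon$ is arbitrary. ∎

Some proviso is necessary. If $\boldsymbol\xi_j=0$ and $h_j(0)=1$, then $\lambda_j(t)=\phi(e^{-t/\tau})$. A function $\phi$ discontinuous at $0$ can switch this rate between a low and a high value on ever longer intervals, so that the time average oscillates. The bound (3) remains true in that case.

## V. Recurrent networks on a finite time window

This extension is not needed for the Main Theorem. Let all $N$ neurons obey (2), with sums over all $j$, a common external input, and $h(0)=x(0)$. The spikes have rates $\lambda_j(t)=\phi(h_j(t-))$, while the rate network transmits $\phi(x_j)$. We combine (7) with the Grönwall argument customary in mean-field limits [3, 4].

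**Theorem 2.** *Suppose $\phi$ is $L$-Lipschitz, and put $\gamma=L\|\mathbf J\|_{\rm op}/\tau$. For every $T>0$,*

$$\mathbb E\,\frac1N\sum_{i=1}^N\frac1T\int_0^T|h_i-x_i|\,dt\le e^{\gamma T}\sqrt{\frac{\phi_{\max}}{2\tau}}\,\Big(\frac1N\sum_{i=1}^N\|\mathbf J_i\|_2^2\Big)^{1/2}.$$

*Proof.* Let $D(t)\in\mathbb R^N$ solve (5) with $D(0)=0$ and $w_j$ the $j$th column of $\mathbf J$. In $\mathbb R^N$ with the Euclidean norm, $\psi(u)=u/\max(r,|u|)$ is the gradient of $V(|u|)$. It is still $1/r$-Lipschitz, being the projection of $u/r$ onto the unit ball. Hence (6) and (7) hold with products read as inner products. Taking expectations in (7) and optimizing over $r$ gives

$$\mathbb E\int_0^T|D|\,dt\le T\Big(\frac{\phi_{\max}}{2\tau}\sum_i\|\mathbf J_i\|_2^2\Big)^{1/2}.$$

Moreover,

$$h(t)-x(t)=D(t)+\frac1\tau\int_0^te^{-(t-s)/\tau}\,\mathbf J\big(\phi(h(s))-\phi(x(s))\big)\,ds.$$

So $A(t)=\int_0^t|h-x|\,ds$ satisfies $A'\le|D|+\gamma A$, and $A(T)\le e^{\gamma T}\int_0^T|D|\,dt$. Finally, $\sum_i|h_i-x_i|\le\sqrt N\,|h-x|$. ∎

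For the weights (4), Sec. II gives $\mathbb E\|\mathbf J_i\|_2^2\le\alpha/c$. An $N\times p$ matrix with $p\le N$ and i.i.d. entries of a fixed centred sub-Gaussian law has operator norm $O(\sqrt N)$ with probability tending to one [13, Theorem 4.4.5]. This applies to both factors in (4), and deleting the diagonal at most doubles an operator norm. Thus, for $\alpha\le1$, $\gamma$ is bounded with probability tending to one, and the mean gap on a fixed window is $O(\sqrt\alpha)$ in probability.
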